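# Large-Buffer Accuracy of the Blind Queueing Model for Multiuser Multi-Packet Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Access Point (AP) with several antennas can serve up to $s_{\max}$ of its $N$ single-antenna nodes in one frame. Under per-node First-In First-Out (FIFO) scheduling with a shared buffer of $K$ packets, its blocking probability has been estimated with a blind model, which in effect redraws the destinations of the queued packets at every frame. We determine when this estimate has the correct exponential decay rate in $K$, for Poisson traffic shared equally among the nodes and any load below capacity. It does so if and only if all nodes have the same average Signal-to-Noise Ratio (SNR), or $N\le s_{\max}$, or $s_{\max}=1$ and there are no packet errors. In every other case the blind estimate is too small by a factor exponential in $K$. For $N>s_{\max}$ and loads close to capacity we also identify the true decay rate. As the load tends to capacity, the ratio of the blind rate to the true rate converges to at most
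$$\frac{N(1+p)}{1+p+(1-p)(N-s_{\max})},$$
where $p$ is the packet error probability. No smaller bound holds for all channel and frame parameters.

## 1 Introduction

In Multiuser Multi-Packet Transmission (MPT), a multiple-antenna AP sends several packets at once, each to a different node. Such a group of packets is called a space-batch. Its size depends on how many destinations are present in the buffer. Its duration depends on which destinations are selected, because it is sent at the rate of its slowest member. A direct description of the queue must therefore record the destination of every stored packet.

Link-layer models avoid this difficulty by keeping only the queue length. In [3], a batch-service queue describes a system in which packets can be grouped regardless of destination. In [4], a queueing model is compared with simulations of an IEEE 802.11ac AP, and the two are close when the buffer is large enough to fill the transmissions. In [2], the restriction to distinct destinations is modelled by assuming that the stored destinations are distributed like the arriving ones. Bellalta, Faridi, Barcelo, Daza and Oliver [1] extend this blind estimation to heterogeneous channels, multiple rates and packet errors. Their simulations with ideal channels become closer to the model as the buffer grows, and they attribute the remaining error to the estimated number of destinations. To our knowledge, the accuracy of the model has been examined only by simulation.

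In this paper, we ask whether the blind model predicts the correct buffer size when the target blocking probability is small. With homogeneous channels it does, to first order. With heterogeneous channels it does not, apart from two degenerate cases (Theorem 1). The cause is the identity of the selected nodes. Per-node FIFO makes successive space-batches positively correlated, so slow frames come in runs, and a larger buffer does not remove this correlation. We then find the exact worst-case factor by which the required buffer is underestimated as the load tends to capacity (Theorem 2). For nine nodes, eight streams and no errors, this factor is $4.5$. Traffic is Poisson and equally shared throughout, as in the model of [1].

The analysis uses several known ideas. Destinations are revealed only when the scheduler needs them, as in the study of head-of-line blocking [5]. Without errors, the counters that result are those of the Misra–Gries algorithm [6]. They also form the matching model on a complete uniform hypergraph, whose stability is studied in [7]; see [8, 9] for general hypergraphs. Obtaining a decay rate from a moment generating function is classical [10], as are drift inequalities [11] and test functions built from sums of exponentials [12].

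The new steps are two comparisons between FIFO and independent space-batches. The first represents the space-batches as a Gibbs sampler, a class of chains whose correlations are studied in [13]. The second adapts the reflection argument of Karlin and McGregor [14].

Section 2 describes the system and its blind approximation. Section 3 develops the analysis. Section 4 proves the two theorems and evaluates some examples, and Section 5 concludes.

## 2 System Model and Assumptions

We use the system of [1]. The AP has $M$ antennas and a buffer for $K$ packets, including those in transmission. Packets arrive as a Poisson process of rate $\lambda>0$, with independent destinations uniform on $\{1,\dots,N\}$. An arrival that finds the buffer full is lost. At most $s_{\max}\le M$ streams are used, and we write $s=\min(s_{\max},N)$.

### 2.1 Per-node FIFO Packet Scheduling

At the start of a frame, the AP scans the queue from the oldest packet and selects the first packet of each destination that it meets. It stops when it has $s$ packets or reaches the end of the queue. We identify the space-batch with its set $S$ of destinations, and call it *full* if $|S|=s$ and *short* otherwise.

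Each transmitted packet fails independently with probability $p\in[0,1)$, in which case it keeps its place. The other packets leave at the end of the frame. The next frame starts at once, or at the next arrival if the queue is empty.

### 2.2 Channel Model and Frame Duration

In a space-batch of size $m$, the SNR of node $n$ is $\bar\Gamma_n/m$ times a Gamma variable of shape $M-m+1$ and unit scale. These variables are independent across nodes and frames. We call $\bar\Gamma_n>0$ the average SNR of node $n$, and call the channels *homogeneous* if all the $\bar\Gamma_n$ are equal.

There are $R\ge2$ rates $0<r_1<\dots<r_R$ and thresholds $0=\gamma_1<\dots<\gamma_{R+1}=\infty$. Node $n$ supports the rate $\hat r_n=r_i$ when its SNR lies in $(\gamma_i,\gamma_{i+1}]$. The frame lasts
$$T_S=T_c(|S|)+\frac{L_d}{\min_{n\in S}\hat r_n},\tag{1}$$
where $L_d$ is the packet length and the overhead $T_c\ge0$ is nondecreasing.

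All durations lie in some interval $[T_{\min},T_{\max}]\subset(0,\infty)$. Enlarging $S$ increases $T_S$ stochastically. Replacing a node of $S$ by one with a smaller average SNR does so strictly.

Let $\bar T(S)=E[T_S]$, and let $\bar T$ be its average over all $s$-sets. The capacity is
$$\lambda_c=s(1-p)/\bar T,$$
and we assume $\lambda<\lambda_c$.

### 2.3 The Blind Model and the Blocking Probability

The blind model follows the same rules, except that the destinations of all queued packets are redrawn independently and uniformly before each frame. This gives the space-batch size distribution of [1] and, as in [1], a uniformly distributed set $S$ of that size.

Let $Q\ge1$ be the queue length at the start of a frame, $A$ the number of arrivals during the frame, $D$ the number of departures and $L$ the number of lost packets. A prime denotes the value at the start of the next frame. In both systems,
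$$L=(Q+A-K)^+,\qquad Q'=\max\{1,\;Q+A-L-D\}.\tag{2}$$

Let $P_b$ be the long-run fraction of lost packets in the real system, and $\hat P_b$ the same fraction in the blind model. The mean number of arrivals between two frame starts lies between $\lambda T_{\min}$ and $1+\lambda T_{\max}$. Each blocking probability is therefore within constant factors of the corresponding stationary $E[L]$.

We say that $P_b$ *has exponent* $\theta$ if $-K^{-1}\log P_b\to\theta$ as $K\to\infty$. When $\theta>0$, the buffer needed for a target $P_b\le\epsilon$ is asymptotic to $\theta^{-1}\log(1/\epsilon)$ as $\epsilon\to0$.

### 2.4 An Example of the System Operation

Let $s=2$ and $p=0$, and suppose that the queued destinations are $1,1,1,2,3,4,\dots$. The next space-batches are $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$. If node 1 has a poor channel, all three frames tend to be slow. The blind model forgets the two skipped packets after the first frame. This difference arises although every space-batch is full, and it does not depend on how many packets are waiting further back.

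## 3 Analytical Model

Table 1 lists the main notation. The letter $C$ denotes finite constants that depend neither on $K$ nor on the state. For a vector $x\ge0$, we write $|x|$ for the sum of its entries.

| Variable | Description |
|---|---|
| $X,\ U$ | Counters of read packets; number of unread packets |
| $B$ | Number of reads needed to fill a space-batch |
| $\tau,\ \xi$ | Length and net input of a cycle of the saturated system |
| $\psi,\ G$ | Generating functions of the net input of a blind full frame and of a cycle |
| $\theta_b,\ \theta_*$ | Exponents determined by $\psi$ and $G$ |

*Table 1: Notation.*

For $z>0$ define
$$a_S(z)=E\big[e^{\lambda(z-1)T_S}\big],\qquad g(z)=p+\frac{1-p}{z},\qquad \psi(z)=\bar a(z)\,g(z)^s,$$
where $\bar a$ is the average of $a_S$ over all $s$-sets. Then $\psi(z)=E[z^{A-D}]$ for a uniformly chosen full space-batch.

The function $\theta\mapsto\psi(e^\theta)$ is strictly convex and tends to infinity. At $\theta=0$ it equals 1 and has negative slope. Hence there is a unique $\theta_b>0$ with $\psi(e^{\theta_b})=1$, and $\psi<1$ on $(1,e^{\theta_b})$.

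### 3.1 Queueing Model

#### 3.1.1 An Exact Markov Chain

Call a packet *read* once the scheduler has inspected its destination. At the start of a frame, let $X_n$ be the number of read packets for node $n$ and $U$ the number of unread packets. Thus $Q=|X|+U$.

The scheduler reads the unread packets in order, incrementing the corresponding counters, as long as fewer than $s$ counters are positive and unread packets remain. If $Y$ is the resulting counter vector, then $S=\operatorname{supp}Y$. The vector $X'$ is obtained from $Y$ by subtracting one for each successful packet.

This is exactly per-node FIFO, because by induction the read packets form a prefix of the queue with at most $s$ destinations. Moreover, nothing that has happened depends on the destinations of the unread packets, so these remain independent and uniform. Hence $(X,U)$ is a finite Markov chain. It can reach $(0,1)$ from every state, so its stationary distribution is unique.

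The *saturated system* follows the same rule with an unlimited supply of unread packets. It generates durations and arrival counts as before, but these do not affect its counters. The number $B$ of packets it reads in a frame is stochastically at most a sum of $s$ independent geometric variables with success probability $1/N$, whatever the state.

We couple the two systems by extending the real unread list with independent fictitious packets. The real space-batch is full exactly when $U\ge B$, and in that case the two frames agree.

In the saturated system, let $\tau\ge1$ be the first frame after which all counters are zero. The notation $E_x$ indicates that the counters start at $x$; otherwise they start at zero. The frames between successive visits to zero form independent, identically distributed *cycles*.

#### 3.1.2 Size of the Counters

**Lemma 1.** *Let $N>s$. There are $\kappa,\varepsilon,C>0$, depending only on $N,s,p$, such that:*

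*(a) $E[e^{\kappa|X|}]\le C$ in the stationary real system;*

*(b) $E_x[e^{\varepsilon\tau}]\le Ce^{|x|}$ in the saturated system.*

*Proof.* Let $\Pi$ be the projection orthogonal to $(1,\dots,1)$, and let $\rho(x)$ be the Euclidean norm of $\Pi x$. Since at most $s$ counters are positive,
$$(1/s-1/N)\,|x|^2\le \rho(x)^2\le|x|^2.\tag{3}$$

Condition on the current state of either system. Each read adds to $\Pi X$ an independent centred vector of norm at most 1. Wald's identities give $E[\rho(Y)^2]\le \rho(X)^2+E[B]$. Since $S=\operatorname{supp}Y$,
$$\langle\Pi Y,\mathbf 1_S\rangle=|Y|\,(1-|S|/N)\ge(1-s/N)\,\rho(X).$$
Each counter in $S$ is decremented with probability $1-p$. With $d_0=(1-p)(1-s/N)>0$, it follows that
$$E[\rho(X')^2]\le \rho(X)^2-2d_0\,\rho(X)+C.$$
Hence $E[\rho(X')]\le \rho(X)-d_0/2$ whenever $\rho(X)$ exceeds some constant $\rho_0$.

Also $|\rho(X')-\rho(X)|\le B+s$, which has uniformly exponential tails. A second-order expansion then shows that, for small $\eta\in(0,1]$, the function $W=e^{\eta \rho}$ satisfies
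$$E[W(X')]\le(1-\eta d_0/4)\,W(X)+C\,\mathbf 1\{\rho(X)\le \rho_0\}.\tag{4}$$
Taking stationary expectations and using (3) proves (a).

Call a frame *clean* if every read increments a zero counter and no packet fails. From any state, a frame is clean with probability at least $N^{-s}(1-p)^s$, and it then replaces each $X_n$ by $(X_n-1)^+$. Thus zero is accessible from every state. For a countable chain with this property, the drift (4) towards a finite set gives $E_x[e^{\varepsilon\tau}]\le CW(x)$ for some $\varepsilon>0$ [11, Chapter 15]. This proves (b). ∎

### 3.2 Composition of Successive Space-Batches

Throughout this subsection, $N>s$ and the system is saturated. The net input of a cycle, its generating function and the associated exponent are
$$\xi=\sum_{t=1}^{\tau}(A_t-D_t),\qquad G(z)=E[z^{\xi}],\qquad \theta_*=\sup\{\theta\ge0:G(e^\theta)\le1\}.$$

To separate the counter values from the node identities, introduce $s$ numbered slots. A node takes the lowest free slot when its counter becomes positive, and releases it when the counter returns to zero. The *skeleton* records which slot is incremented at each read and which slots succeed in each frame.

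Suppose that $j$ slots are occupied. A read then increments each of them with probability $1/N$ and opens a new slot with probability $1-j/N$, whoever the occupants are. The occupant of a new slot is uniform among the other $N-j$ nodes.

Let $\omega_t$ be the assignment of nodes to slots in frame $t$, and let $I_t$ be the set of slots still occupied after that frame. The preceding observations show that, given the skeleton, $(\omega_t)$ is the following Markov chain:

- $\omega_1$ is uniform among the injective assignments;
- $\omega_{t+1}$ is uniform among the injective assignments that agree with $\omega_t$ on $I_t$.

This is a Gibbs sampler whose scan is fixed by the skeleton. The skeleton also determines $\tau$ and the $D_t$.

In particular, each $S_t$ is uniform given the skeleton. Together with Wald's identity for the departures, this gives
$$E[\xi]=\big(\lambda\bar T-s(1-p)\big)E[\tau]<0.\tag{5}$$
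By Lemma 1(b), $G(e^\theta)$ is bounded on a neighbourhood of $\theta=0$, uniformly in $\lambda\le\lambda_c$. Therefore $\theta_*>0$, and by convexity $G(e^\theta)<1$ for $0<\theta<\theta_*$.

#### 3.2.1 Exponential Moments

For $z>1$ set
$$\alpha_n(z)=\frac{\sum_{S\ni n}a_S(z)}{s\sum_Sa_S(z)},\qquad \delta(z)=\sum_{n=1}^N\alpha_n(z)\log\big(N\alpha_n(z)\big),$$
where $S$ ranges over the $s$-sets. The $\alpha_n$ sum to one. So $\delta\ge0$, with equality only if the $\alpha_n$ are all equal. Also let
$$b=\Pr\{\tau>1\}=1-(1-p)^s\prod_{i=1}^{s-1}(1-i/N).$$

**Lemma 2.** *Let $N>s$ and $z>1$. If*
$$\log\psi(z)+\frac{b}{1+b}\,\delta(z)>0,\tag{6}$$
*then $\theta_*\le\log z$. In particular, $\theta_*\le\theta_b$.*

*Proof.* Condition on the skeleton. For an assignment $\omega$ with node set $S$, put $F(\omega)=a_S(z)/\bar a(z)$. This is a probability density with respect to the uniform law. Let $F_I$ be its conditional expectation, under the uniform law, given the occupants of the slots in $I$.

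Consider the Gibbs sampler with the same sets $I_t$, but with initial and target density $F$. Under its law, denoted by a superscript $F$, every $\omega_t$ has density $F$. Its likelihood ratio with respect to the original sampler is
$$\prod_{t\le\tau}F(\omega_t)\Big/\prod_{t<\tau}F_{I_t}(\omega_t).$$
By Jensen's inequality,
$$E\Big[\prod_{t\le\tau}F(\omega_t)\Big]=E^F\Big[\prod_{t<\tau}F_{I_t}(\omega_t)\Big]\ge\exp\Big(\sum_{t<\tau}E_{\rm unif}[F_{I_t}\log F_{I_t}]\Big).$$

For $t<\tau$, the set $I_t$ contains some slot $i$, and $F_{\{i\}}(\omega)=N\alpha_{\omega(i)}$. By convexity of $x\log x$, each term of the last sum is at least $\delta(z)$. Removing the conditioning gives
$$G(z)\ge E\Big[z^{-\sum_{t\le\tau}D_t}\;\bar a(z)^\tau\,e^{(\tau-1)\delta(z)}\Big].$$

The factor $z^{-D_t}/g(z)^s$ is the likelihood ratio that changes the error probability to $\tilde p=p/g(z)\in[p,1)$. Let $\tilde m$ be the mean cycle length under $\tilde p$, which is finite by Lemma 1. Since $\tilde p\ge p$, we have $\tilde m\ge1+b$. Another application of Jensen's inequality gives
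$$G(z)\ge\tilde E\big[\psi(z)^\tau e^{(\tau-1)\delta(z)}\big]\ge\exp\big(\tilde m\log\psi(z)+(\tilde m-1)\delta(z)\big).$$
Under (6) the right side exceeds 1, so $\theta_*\le\log z$. Finally, (6) holds for every $z>e^{\theta_b}$. ∎

#### 3.2.2 Variance

Let $f$ be a function on the $s$-sets with average zero, and let $\|f\|^2$ be the average of $f^2$. Its variance per frame is
$$v(f)=\frac1{E[\tau]}\,E\Big[\Big(\sum_{t\le\tau}f(S_t)\Big)^2\Big].$$
For independent space-batches, the variance per frame would be $\|f\|^2$. Let $f_1$ be the orthogonal projection of $f$ onto the functions $S\mapsto\sum_{n\in S}u_n$ with $\sum_nu_n=0$.

**Lemma 3.** *Let $N>s$ and*
$$c_1=\frac{1+p}{1-p}\cdot\frac{N-1}{N-s}.$$
*Then $\|f\|^2+(c_1-1)\|f_1\|^2\le v(f)\le c_1\|f\|^2$.*

*Proof.* For $0\le k\le\min(s,N-s)$ put
$$\phi_k(S)=\prod_{i=1}^k\big(\mathbf 1\{2i-1\in S\}-\mathbf 1\{2i\in S\}\big).$$
We use the following standard decomposition [15, 16]. The real functions on $s$-sets are the orthogonal sum of spaces $\mathcal F_k$, where $\mathcal F_k$ is spanned by the images of $\phi_k$ under permutations of the nodes. These spaces are pairwise non-isomorphic irreducible representations of the symmetric group.

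The quadratic form $v$ is invariant under permutations. By Schur's lemma,
$$v(f)=\sum_{k\ge1}v_k\|f_k\|^2,\qquad v_k=v(\phi_k)/\|\phi_k\|^2,$$
where $f_k$ is the component of $f$ in $\mathcal F_k$. It suffices to prove that $1\le v_k\le v_1=c_1$.

*Reflection.* Follow the counters through elementary steps, each of which is one read or the departures of one frame. The difference between two counters changes by at most one per step. Say that $S$ *splits* the pair $\{2i-1,2i\}$ if it contains exactly one of its nodes.

Fix frames $t<u$. Let $H_i$ be the event that $S_t$ and $S_u$ both split pair $i$, and that the two counters of this pair are never equal from the formation of $S_t$ to the formation of $S_u$. We claim that
$$E\big[\phi_k(S_t)\phi_k(S_u);\,u\le\tau\big]=\Pr\{u\le\tau,\ H_1\cap\dots\cap H_k\}.\tag{7}$$

Suppose that one of the $k$ pairs has equal counters at some moment in this interval. Stop at the first such moment and take the first such pair. Exchanging its two nodes in the subsequent evolution preserves the conditional law and preserves $\tau$, but changes the sign of $\phi_k(S_u)$. These paths therefore contribute zero.

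On every other path, each of the $k$ differences keeps its sign. Whenever a pair is split, its factor in $\phi_k$ equals that sign. So $\phi_k(S_t)\phi_k(S_u)$ is 1 if all pairs are split in both frames, and 0 otherwise. This proves (7).

*Comparison with $k=1$.* The event $\{u\le\tau\}\cap H_1$ is invariant under permutations of the nodes $3,\dots,N$. Given this event, $S_t\setminus\{1,2\}$ is therefore a uniform $(s-1)$-subset of these nodes. Since $\|\phi_k\|^2$ is the probability that a uniform $s$-set splits the first $k$ pairs, this subset splits pairs $2,\dots,k$ with probability $\|\phi_k\|^2/\|\phi_1\|^2$. Thus (7) gives
$$0\le\frac{E[\phi_k(S_t)\phi_k(S_u);u\le\tau]}{\|\phi_k\|^2}\le\frac{E[\phi_1(S_t)\phi_1(S_u);u\le\tau]}{\|\phi_1\|^2}.$$
The diagonal terms satisfy $E[\sum_{t\le\tau}\phi_k(S_t)^2]=E[\tau]\|\phi_k\|^2$. Summing over $t$ and $u$, which is justified by $E[\tau^2]<\infty$, yields $1\le v_k\le v_1$.

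*The value of $v_1$.* When the $i$-th packet is read, also reveal the number $n_i$ of transmissions it will need. The $n_i$ are independent geometric variables with $E[n_i^2]=(1+p)/(1-p)^2$. Let $\chi_i$ be $1$, $-1$ or $0$ according as the packet is for node 1, node 2 or another node.

The number $\nu$ of packets read in a cycle is a stopping time for the sequence of destinations and transmission counts. All these packets leave during the cycle. Hence $E[\nu]=s(1-p)E[\tau]$ and $\sum_{t\le\tau}\phi_1(S_t)=\sum_{i\le\nu}\chi_in_i$. Wald's second identity gives
$$v(\phi_1)=s(1-p)\cdot\frac2N\cdot\frac{1+p}{(1-p)^2}.$$
Dividing by $\|\phi_1\|^2=2s(N-s)/(N(N-1))$ gives $v_1=c_1$. ∎

### 3.3 Blocking Probability

#### 3.3.1 Upper Bounds

For $z>1$, equation (2) gives $L\le Cz^{Q+A-K}$. A bound on the stationary $E[z^Q]$ that is uniform in $K$ therefore bounds the blocking probability by $Cz^{-K}$. The difficulty in the real system is that a long queue can contain few destinations, and so produce short space-batches.

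**Lemma 4.** *Let $1<z<e^{\theta_b}$. Then $\hat P_b\le Cz^{-K}$. If the channels are homogeneous or $N=s$, then also $P_b\le Cz^{-K}$.*

*Proof.* In the blind model,
$$\Pr\{\text{short}\mid Q\}\le\binom N{s-1}\Big(\frac{s-1}N\Big)^Q,\tag{8}$$
and
$$E[z^{Q'}\mid Q]\le z^Q\big(\psi(z)+C\Pr\{\text{short}\mid Q\}\big)+z.$$
Since $\psi(z)<1$ and (8) tends to zero, the stationary $E[z^Q]$ is bounded.

Now consider the real system. Either hypothesis implies that $a_S=\bar a$ for full space-batches, and that $a_S\le\bar a$ on $[1,\infty)$ for short ones.

Choose $\beta\in(0,1)$ with $1+(z-1)(s-1)/N<z^\beta$. For $1\le j<s$ put
$$w_j=z\exp\Big(\eta_0\Big(\frac{1-\beta}2\Big)^j\Big),\qquad y_j=1+(w_j-1)\frac jN.$$
The $w_j$ are decreasing in $j$. For small $\eta_0>0$,
$$z<w_j<e^{\theta_b},\qquad y_j<z^\beta,\qquad w_j<w_{j-1}^{1-\beta}z^\beta\ \ (j\ge2).\tag{9}$$

For a set $J$ of $j$ nodes, $1\le j<s$, let $Q_J$ count the queued packets for $J$, and let $X(J)$ count those that have been read. Define
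$$V_0=z^Q,\qquad V_J=E\big[w_j^{Q_J}\mid X,U\big]=w_j^{X(J)}y_j^U,\qquad V=V_0+\sum_JV_J.$$
We bound the expected next value of each term, given $(X,U)$. Below, $\eta>0$ is a sufficiently small constant.

*The term $V_J$ when $J\subset\operatorname{supp}X$.* Every node of $J$ is served. Given $S$, Jensen's inequality bounds the factor contributed by the arrivals for $J$:
$$E\big[e^{\lambda(w_j-1)T_S\,j/N}\big]\le\bar a(w_j)^{j/N}\le\bar a(w_j)^{j/s}.$$
The departures contribute $g(w_j)^j$. Hence $E[V_J']\le\psi(w_j)^{j/s}V_J+C$, where $\psi(w_j)<1$.

*The term $V_J$ when $J\not\subset\operatorname{supp}X$.* In any state, $E[V_J']\le CV_J+C$. Let $J_0=J\cap\operatorname{supp}X$. If $J_0$ is empty, then $V_J=y_j^U\le V_0^\beta$. Otherwise $1\le|J_0|<j$ and $X(J_0)=X(J)$, so
$$V\ge V_{J_0}^{1-\beta}V_0^\beta\ge\big(w_{j-1}^{1-\beta}z^\beta\big)^{X(J)}\big(z^\beta\big)^U.$$
By (9), the two bases on the right strictly exceed $w_j$ and $y_j$. In both cases $V_J\le V^{1-\eta}$.

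*The term $V_0$.* If the space-batch is short, then $Q=Q_J$ for some $J$ of size $s-1$. Since $z<w_{s-1}$, Jensen's inequality gives $E[z^{Q_J}\mid X,U]\le V_J^{1-\eta}$. Therefore $E[V_0']\le\psi(z)V_0+CV^{1-\eta}+C$.

Summing these bounds gives $E[V']\le(1-\eta)V+CV^{1-\eta}+C$, which is at most $(1-\eta/2)V+C$. The stationary $E[V]$, and hence $E[z^Q]$, is bounded uniformly in $K$. ∎

**Lemma 5.** *Let $N>s$, with arbitrary average SNRs. There is $\theta_1>0$, independent of $\lambda<\lambda_c$, such that $P_b\le Ce^{-\theta K}$ whenever $0<\theta<\min(\theta_*,\theta_1)$.*

*Proof.* In the saturated system, put $Z_n=\sum_{t\le n}(A_t-D_t)$ and
$$h(x)=\sum_{n\ge0}E_x\big[e^{\theta Z_n}\big]\ge1.$$
Let $c'=2\lambda_cT_{\max}$ and $c''=(c'+1)/\varepsilon$, with $\varepsilon$ from Lemma 1. Suppose that $\theta\le\min(1,1/c'')$.

Given the counter process, the $A_t$ are independent and each $e^{\theta A_t}$ has mean at most $e^{c'\theta}$. By Lemma 1(b) and Jensen's inequality,
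$$E_x\Big[\sum_{n=0}^{\tau}e^{\theta Z_n}\Big]\le E_x\big[(\tau+1)e^{c'\theta\tau}\big]\le\theta^{-1}E_x\big[e^{(c'+1)\theta\tau}\big]\le Ce^{c''\theta|x|}.$$
Since $G(e^\theta)<1$, summing over cycles gives $h(0)<\infty$. Splitting the sum at $\tau$ then gives $h(x)\le Ce^{c''\theta|x|}$. The Markov property gives
$$E_x\big[e^{\theta(A-D)}h(X')\big]=h(x)-1.\tag{10}$$

In the real system, let $V=e^{\theta Q}h(X)$. By the coupling and (10),
$$E[V';\text{full}\mid X,U]\le V-e^{\theta Q}+C.$$
If the space-batch is short, then $U<B$, so $|X'|\le Q\le|X|+B$. Also $Q'\le Q+A$. Hence
$$E[V';\text{short}\mid X,U]\le C\,E\big[e^{(1+c'')\theta(|X|+B)}\mid X\big]\le Ce^{\kappa|X|},$$
provided that $\theta$ is below a threshold $\theta_1$ that does not depend on $\lambda$.

Add the two bounds and take stationary expectations. By Lemma 1(a),
$$E[e^{\theta Q}]\le C+C\,E[e^{\kappa|X|}]\le C.\qquad∎$$

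#### 3.3.2 Lower Bounds

**Lemma 6.** *As $K\to\infty$:*

*(a) $\hat P_b\ge e^{-\theta_bK-o(K)}$;*

*(b) if $N=s$, then $P_b\ge e^{-\theta_bK-o(K)}$;*

*(c) if $N>s$, then $P_b\ge e^{-\theta_*K-o(K)}$.*

*Proof.* All three parts use the same change of measure. Consider independent, identically distributed steps with gains $\xi_i$ and associated events $\Omega_i$, such that for some $\theta>0$,
$$E[e^{\theta\xi_i};\Omega_i]=1,\qquad \mu=E[\xi_ie^{\theta\xi_i};\Omega_i]\in(0,\infty).$$
Tilt each step by the density $e^{\theta\xi_i}\mathbf 1_{\Omega_i}$, and put $Z_n=\xi_1+\dots+\xi_n$. Let $\mathcal E_n\subset\Omega_1\cap\dots\cap\Omega_n$ be events determined by the first $n$ steps, with tilted probabilities bounded away from zero.

Fix $\eta>0$ and let $n=\lceil(1+\eta)K/\mu\rceil$. By the law of large numbers under the tilt, for large $K$,
$$\Pr\big\{\mathcal E_n,\ K<Z_n\le(1+2\eta)K\big\}\ge C^{-1}e^{-\theta(1+2\eta)K}.\tag{11}$$

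In each part we give a set of starting states whose stationary probability is bounded below for all large $K$. From these states, given the steps and on $\mathcal E_n$, the queue length follows the walk until the first loss with probability at least $1/2$. If it does so and $Z_n>K$, a loss must occur within $n$ steps.

On $\Omega_i$, a step will consist of a bounded number of frames. Stationarity and a union bound then give $E[L]\ge(CK)^{-1}e^{-\theta(1+2\eta)K}$, and we let $\eta\to0$.

(a) The steps are independent uniform full frames, $\Omega_i$ is the sure event, and $\theta=\theta_b$. Take $\mathcal E_n=\{Z_i\ge\mu i/2\text{ for all }i\le n\}$.

Start from $Q\ge k_0$, where $k_0$ is a large constant. Any frame with at least $k_0+s$ arrivals produces such a state. On $\mathcal E_n$, the bounds (8) along the path sum to less than $1/2$. So, with probability at least $1/2$, all these frames are full until the first loss.

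(b) Use the same steps and tilt, and also record the net input of each node. By symmetry, each of these $N$ walks has tilted mean $\mu/N>0$, so its overall minimum is finite. The first step can raise all of them by any fixed amount. With positive tilted probability, all of them therefore stay nonnegative forever. Let $\mathcal E_n$ be the event that they do so for $n$ steps.

Start with at least one packet for each node. On $\mathcal E_n$, every frame is then full until the first loss. Such states have stationary probability bounded below. Indeed, the proof of Lemma 4 shows that $Q$ is bounded by a constant with probability at least $1/2$, and the next frame can bring exactly two packets for each node.

(c) Fix $\theta'>\theta_*$. The steps are cycles, and $\Omega_i$ is the event that cycle $i$ has at most $\ell$ frames. The function $\theta\mapsto E[e^{\theta\xi};\tau\le\ell]$ is finite and convex, and is below 1 on $(0,\theta_*)$. By monotone convergence it exceeds 1 at $\theta'$ when $\ell$ is large. It therefore equals 1, with positive slope, at some $\theta\in(0,\theta')$.

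Take $\mathcal E_n=\Omega_1\cap\dots\cap\Omega_n\cap\{Z_i\ge0\text{ for all }i\le n\}$, and start from $X=0$ and $U\ge s\ell$. A cycle of at most $\ell$ frames reads at most $s\ell$ packets. So on $\mathcal E_n$ the real and saturated systems agree until the first loss.

By Lemma 1(a), there is a constant $k_0\ge1$ such that $|X|\le k_0$ with stationary probability at least $1/2$. From there, $k_0$ clean frames, the last with at least $s\ell+s$ arrivals, produce a starting state. Finally, let $\theta'\downarrow\theta_*$. ∎

## 4 Results

### 4.1 Buffer Size and Heterogeneous Channel Conditions

**Theorem 1.** *In the system of Section 2, let $0<\lambda<\lambda_c$. The blind estimate $\hat P_b$ has exponent $\theta_b$. The true blocking probability $P_b$ has exponent $\theta_b$ if and only if at least one of the following holds:*

1. *the channels are homogeneous;*
2. *$N\le s_{\max}$;*
3. *$s_{\max}=1$ and $p=0$.*

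*In every other case,*
$$\liminf_{K\to\infty}\frac1K\log\frac{P_b}{\hat P_b}\ge\theta_b-\theta_*>0.$$

*Proof.* The statement about $\hat P_b$ follows from Lemmas 4 and 6(a).

In cases 1 and 2, Lemma 4 gives the upper bound on $P_b$. The lower bound follows from Lemma 6(b) if $N=s$. If $N>s$, it follows from Lemma 6(c) and the inequality $\theta_*\le\theta_b$ of Lemma 2. In case 3, $X$ is always zero and every frame reads one new packet, so the real and blind queue lengths have the same law.

In the remaining cases, $N>s$ and $b>0$, and there are nodes $n,n'$ with $\bar\Gamma_n<\bar\Gamma_{n'}$. For $z>1$, the difference $\alpha_n(z)-\alpha_{n'}(z)$ is a positive multiple of
$$\sum_{S_0}\big(a_{S_0\cup\{n\}}(z)-a_{S_0\cup\{n'\}}(z)\big),$$
where $S_0$ ranges over the $(s-1)$-sets that avoid both nodes. Such sets exist, and every term is positive by Section 2.2. Thus $\delta(e^{\theta_b})>0$.

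By continuity, (6) holds at some $z<e^{\theta_b}$, so Lemma 2 gives $\theta_*<\theta_b$. Lemma 6(c) completes the proof. ∎

Condition (6) involves only single-frame quantities. Any $z<e^{\theta_b}$ that satisfies it gives the explicit lower bound $\theta_b-\log z$ on the gap.

### 4.2 Loads Close to Capacity

Let $f(S)=\bar T(S)-\bar T$. Let $\overline{\operatorname{Var}}\,T$ be the average of $\operatorname{Var}T_S$ over all $s$-sets, and set
$$\sigma^2=s(1-p^2)+\lambda_c^2\,\overline{\operatorname{Var}}\,T.$$

**Theorem 2.** *In the system of Section 2, let $N>s_{\max}=s$. There is $\lambda_0<\lambda_c$ such that $P_b$ has exponent $\theta_*$ for all $\lambda\in(\lambda_0,\lambda_c)$. Moreover,*
$$\Phi:=\lim_{\lambda\uparrow\lambda_c}\frac{\theta_b}{\theta_*}=\frac{\sigma^2+\lambda_c^2\,v(f)}{\sigma^2+\lambda_c^2\|f\|^2},\tag{12}$$
*and*
$$1+\frac{(c_1-1)\lambda_c^2\|f_1\|^2}{\sigma^2+\lambda_c^2\|f\|^2}\ \le\ \Phi\ \le\ \frac{N(1+p)}{1+p+(1-p)(N-s)}.\tag{13}$$
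*For fixed $N,s,p$, the right side of (13) is the supremum of $\Phi$ over the average SNRs, the rates and the packet length.*

Thus $\Phi$ is the ratio of the buffer really needed to the buffer that the blind model recommends, when first the target blocking probability tends to zero and then the load tends to capacity.

*Proof.* Let $d=s(1-p)-\lambda\bar T$, which tends to zero. At $\theta=0$, the functions $\psi(e^\theta)$ and $G(e^\theta)$ equal 1 and have slopes $-d$ and $-dE[\tau]$, by (5). Their second derivatives there are continuous in $\lambda$ and positive at $\lambda_c$. Their third derivatives are bounded near zero, uniformly in $\lambda\le\lambda_c$. Taylor's formula and convexity give
$$\theta_b\sim\frac{2d}{E[(A-D)^2]},\qquad\theta_*\sim\frac{2d\,E[\tau]}{E[\xi^2]},$$
with the second moments evaluated at $\lambda_c$. In particular, $\theta_*<\theta_1$ for $\lambda$ close to $\lambda_c$. Lemmas 5 and 6(c) then show that $P_b$ has exponent $\theta_*$.

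*The limit.* At $\lambda=\lambda_c$,
$$\xi=\sum_{t\le\tau}\big(A_t-\lambda_c\bar T(S_t)\big)-\sum_{t\le\tau}\big(D_t-s(1-p)\big)+\lambda_c\sum_{t\le\tau}f(S_t).$$
The first sum is centred given the counter process. The second is determined by the skeleton, given which the third is centred. The three terms are therefore uncorrelated. Divided by $E[\tau]$, their second moments are
$$s(1-p)+\lambda_c^2\,\overline{\operatorname{Var}}\,T,\qquad sp(1-p),\qquad\lambda_c^2v(f),$$
where the middle one follows from Wald's second identity. So $E[\xi^2]/E[\tau]=\sigma^2+\lambda_c^2v(f)$. The same decomposition of a single uniform frame gives $E[(A-D)^2]=\sigma^2+\lambda_c^2\|f\|^2$. This proves (12).

*The bounds.* The lower bound in (13) follows from Lemma 3. The same lemma gives
$$\Phi\le\frac{1+c_1y}{1+y},\qquad y=\frac{\lambda_c^2\|f\|^2}{\sigma^2}\le s\,\frac{1-p}{1+p}\,\frac{\|f\|^2}{\bar T^2}.\tag{14}$$

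To bound $\|f\|$, draw a rate for each of the $N$ nodes from its law for space-batches of size $s$. Then
$$\max_{n\in S}\frac1{\hat r_n}=\int_0^\infty\mathbf 1\big\{S\text{ meets }\{n:1/\hat r_n>x\}\big\}\,dx.$$
By (1), $\bar T(\cdot)$ is thus a nonnegative combination of indicators $\mathbf 1\{S\cap J\ne\emptyset\}$ with $J$ nonempty. The constant term corresponds to $J=\{1,\dots,N\}$.

Each such indicator has some mean $m\ge s/N$, and its standard deviation is $\sqrt{m(1-m)}\le m\sqrt{(N-s)/s}$. The triangle inequality gives
$$\|f\|\le\bar T\sqrt{(N-s)/s}.\tag{15}$$
Hence $y\le y_0:=(1-p)(N-s)/(1+p)$. The bound in (14) is nondecreasing in $y$, and $c_1y_0=N-1$. Therefore $\Phi\le N/(1+y_0)$, which is the upper bound in (13).

*Sharpness.* Give nodes $2,\dots,N$ a common average SNR. Then $\bar T(S)$ depends only on whether $1\in S$. So $f=f_1$, and $\Phi=(1+c_1y)/(1+y)$ by Lemma 3.

Let $\bar\Gamma_1\to0$ and let the common SNR tend to infinity. In the limit, a full frame lasts exactly $T_c(s)+L_d/r_1$ if it contains node 1, and $T_c(s)+L_d/r_R$ otherwise. Thus $\overline{\operatorname{Var}}\,T\to0$, and the bound on $y$ in (14) becomes an equality.

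Finally, let $L_d$ and $r_R$ tend to infinity, so that the second duration is negligible compared with the first. Then $\|f\|/\bar T\to\sqrt{(N-s)/s}$, and $y\to y_0$. ∎

### 4.3 Number of Users and Errors

Table 2 evaluates $\Phi$ with the frame parameters of [1] and $M=s=8$. We take the limiting channel in which one node always uses 6 Mbit/s and the others always use 24 Mbit/s. A full frame then lasts 1632 µs if it contains the slow node and 632 µs otherwise. Both inequalities in (14) are equalities in this case, so the entries come from a closed formula.

| $N$ | $\Phi$, $p=0$ | Bound (13), $p=0$ | $\Phi$, $p=0.3$ | Bound (13), $p=0.3$ |
|---|---|---|---|---|
| 9 | 2.78 | 4.50 | 3.15 | 5.85 |
| 16 | 1.53 | 1.78 | 2.13 | 3.01 |
| 32 | 1.19 | 1.28 | 1.71 | 2.30 |

*Table 2: Buffer factor with one slow node, and its worst-case value.*

For fixed $s$, the worst-case factor is largest at $N=s+1$, where it equals $(s+1)(1+p)/2$. As $N\to\infty$ it tends to $(1+p)/(1-p)$. A large population therefore removes the effect of skipped packets, but not that of retransmissions.

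The factor can also be very close to one. The heterogeneous scenario of [1] has $N=16$ nodes with average SNRs of 25, 35 and 45 dB. For $s=6$ and $p=0$, direct evaluation gives $\bar T\approx650$ µs and $\|f\|\approx25$ µs, so (14) gives $\Phi<1.01$. This is consistent with the good agreement reported there.

## 5 Conclusions

For equally shared Poisson traffic below capacity, we have characterized when the blind model gives the correct decay rate of the blocking probability. With homogeneous channels it always does. With heterogeneous channels and more nodes than streams it is exponentially optimistic, unless there is a single stream and there are no errors. As the load tends to capacity, the resulting error in buffer size is at most the sharp factor in (13), which depends only on $N$, $s_{\max}$ and $p$.

Several questions remain open. In the cases where the blind exponent is wrong, we have identified the true exponent only near capacity. At other loads, Lemmas 5 and 6 place the decay rate between $\min(\theta_*,\theta_1)$ and $\theta_*$. We do not know whether it always equals $\theta_*$, or whether the factor in (13) bounds the ratio of the exponents at every load. Unequal traffic shares would need a different argument, since both the skeleton and the reflection use the symmetry of the destinations.
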